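\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bB}{\mathbf B}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\out}{\operatorname{out}}

\begin{document}

\title{Undecidability of convergence for\\ Negative Correlation Extreme Learning Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative Correlation Extreme Learning Machine (NCELM) trains an ensemble by repeated ridge regressions. In every round, each base learner is penalized for its inner product with the previous output of the ensemble. Sufficient conditions for the convergence of this process have been proposed, and it is natural to ask for a test that is both necessary and sufficient.

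This paper proves that no such test exists. Five base learners, started from zero as the method prescribes, reproduce exactly any rational orbit of any polynomial map with rational coefficients. Convergence with five learners is undecidable, even when the labels, the hyper-parameters and four of the hidden-layer matrices are fixed. With a larger fixed number of learners it is $\Pi^0_3$-complete, that is, exactly as hard as convergence of an arbitrary computable sequence. Both results hold for every positive rational diversity parameter once one class has enough training patterns.
\end{abstract}

\section{Introduction}\label{sec:intro}

An Extreme Learning Machine (ELM) keeps its hidden layer fixed and obtains its output weights from one linear system \cite{Huang}. Negative Correlation Learning couples several models through a penalty that rewards diversity \cite{LiuYao}. For the classical quadratic penalty, the admissible range of the diversity parameter is well understood \cite{Brown,Reeve}.

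NCELM \cite{NCELM} joins the two ideas with a different penalty, the squared inner product between a learner and the ensemble. Training then becomes a nonlinear fixed-point iteration. Perales-Gonz\'alez \cite{PG} studied it through Banach's theorem, proposed a bound on the diversity parameter $\lambda$, and argued that the bound relaxes during training. This leaves a basic question. \emph{Given the hidden-layer matrices, the labels and the hyper-parameters, can one tell whether NCELM will converge?}

Negative answers are known for other systems. Sigmoidal recurrent networks \cite{KS}, polynomial differential equations \cite{GCB} and polynomial flows on spheres \cite{CMP} can simulate Turing machines. Lyapunov stability \cite{Korda} and global asymptotic stability \cite{SLL} of polynomial vector fields were recently proved undecidable, as was positivity for polynomial maps \cite{Pos}. In learning theory, online gradient descent can encode polynomial-space computations \cite{CRW}. The closest work is that of Andrade, Frongillo and Piliouras \cite{AFP}, who embed a Turing complete polynomial flow in replicator dynamics. For the corresponding discrete-time algorithm they obtain only computations of bounded length. None of these results applies to NCELM, whose update is a bounded map built from positive semidefinite matrices, with no step size and no choice of initial point.

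In this paper, NCELM is shown to run arbitrary polynomial iterations without any error. The construction rests on a feature of its penalty: a learner whose ordinary ELM fit is orthogonal to the ensemble output simply returns that fit. Two groups of learners can therefore switch each other on and off and pass a vector back and forth. This gives undecidability with five learners, and it determines the exact degree of unsolvability of the convergence problem, two levels above the halting problem.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:disc} discusses the hyper-parameters, the hidden layers and an example, and Section~\ref{sec:concl} concludes.

\section{The NCELM model and its training iteration}\label{sec:model}

\subsection{The base learners}

There are $N$ training patterns. The vector $\bY_j\in\{0,1\}^N$ is the indicator of class $j$, which has $N_j=\|\bY_j\|^2$ patterns. Learner $s=1,\dots,S$ has $D$ hidden nodes, whose outputs on the training set form a matrix $\bH^{(s)}\in\R^{N\times D}$. A prime denotes transposition, and norms are Euclidean or spectral unless marked otherwise. With regularization parameter $C>0$, the ordinary ELM fit of class $j$ is $\widehat P_s\bY_j$, where
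\[
\widehat P_s=\bH^{(s)}\Big(\frac IC+\bH^{(s)\prime}\bH^{(s)}\Big)^{-1}\bH^{(s)\prime}.
\]

\subsection{The ensemble}

Let $\lambda>0$ and $\mu=\lambda/C$. Following \cite{NCELM,PG}, training starts from $\beta^{(s)}_{j,(0)}=0$ and repeats
\begin{align}
\bF_{j,(r)}&=\frac1S\sum_{s=1}^S\bH^{(s)}\beta^{(s)}_{j,(r)},\label{eq:F}\\
\beta^{(s)}_{j,(r+1)}&=\Big(\frac IC+\bH^{(s)\prime}\bH^{(s)}+\mu\,\bH^{(s)\prime}\bF_{j,(r)}\bF_{j,(r)}'\bH^{(s)}\Big)^{-1}\bH^{(s)\prime}\bY_j.\label{eq:beta}
\end{align}
By the Sherman--Morrison formula, with $\bF=\bF_{j,(r)}$,
\begin{equation}\label{eq:SM}
\bH^{(s)}\beta^{(s)}_{j,(r+1)}=\widehat P_s\bY_j-\frac{\mu\,\bF'\widehat P_s\bY_j}{1+\mu\,\bF'\widehat P_s\bF}\,\widehat P_s\bF .
\end{equation}

An \emph{instance} consists of the labels and of rational $\bH^{(s)}$, $C$ and $\lambda$. Let $\bB_{(r)}$ collect all the coefficients of round $r$. The instance \emph{converges} if $\bB_{(r)}$ has a limit. By Eqs.~\eqref{eq:F} and \eqref{eq:beta}, this happens if and only if $\bF_{j,(r)}$ has a limit for every $j$.

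\section{Undecidability of the convergence of NCELM}\label{sec:main}

\subsection{Counter machines and main theorems}

A \emph{counter machine} has finitely many states and finitely many counters with values in $\mathbb N$. Each step changes the state and changes every counter by at most one. The step is determined by the current state and by which counters are zero. Here machines run forever. The first counter is the output and starts at zero, and the second one holds the input $\nu\in\mathbb N$. The output after $i$ steps is written $\out_i(\nu)$.

Two classical facts are used.
\begin{itemize}
\item Counter machines compute every partial computable function \cite{Minsky}. In particular, one machine can simulate the $\nu$-th program on input $\nu$, and whether that program halts is undecidable.
\item A set is $\Pi^0_3$ if it has the form $\{\nu:\forall a\,\exists b\,\forall c\ \mathcal R(\nu,a,b,c)\}$ with $\mathcal R$ decidable. Some such sets are \emph{complete}: every $\Pi^0_3$ set is many-one reducible to them. Neither a complete set nor its complement can be enumerated by an algorithm, even with an oracle for the halting problem \cite{Rogers}.
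\end{itemize}

\begin{theorem}\label{thm:sim}
Let $g:\R^d\to\R^d$ be a polynomial map with rational coefficients, let $u_0\in\Q^d$, and let $C,\lambda>0$ be rational. One can compute an instance with $S=5$ and these hyper-parameters, an integer $L$, and rational linear forms $\ell_0,\dots,\ell_d$ such that, for every $i\ge0$,
\[
g^i(u_0)=\frac{\big(\ell_1(\bF),\dots,\ell_d(\bF)\big)}{\ell_0(\bF)}\qquad\text{at }\bF=\bF_{1,(2Li+2)}.
\]
\end{theorem}

In the next two theorems $N_0$, $\Lambda$, $D$ and $S_0$ are absolute constants. The labels and the rational numbers $C,\lambda>0$ are fixed in advance, subject only to
\begin{equation}\label{eq:cond}
N_j\ge N_0\quad\text{and}\quad \lambda N_j/C\ge\Lambda\qquad\text{for some class }j.
\end{equation}

\begin{theorem}\label{thm:five}
Under \eqref{eq:cond}, there are $\varepsilon>0$ and a computable sequence of instances $\mathcal I_\nu$ with $S=5$ and $D$ hidden nodes, differing in only one hidden-layer matrix, with the following property. If the $\nu$-th program halts, then $\mathcal I_\nu$ converges. Otherwise $\|\bB_{(r+1)}-\bB_{(r)}\|\ge\varepsilon$ for all $r$. In particular, convergence with five learners is undecidable.
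\end{theorem}

\begin{theorem}\label{thm:pi}
Under \eqref{eq:cond}, there are $\bH^{(1)},\dots,\bH^{(S_0-1)}\in\Q^{N\times D}$ such that the set of $\bH^{(S_0)}\in\Q^{N\times D}$ for which NCELM converges is $\Pi^0_3$-complete. The set of all convergent instances is also $\Pi^0_3$-complete.
\end{theorem}

\subsection{Reformulation of NCELM as a reduced ensemble}

A \emph{reduced ensemble} consists of $y\in\Q^m$ and symmetric positive semidefinite matrices $P_1,\dots,P_S\in\Q^{m\times m}$. Its orbit is $F_r=G^r(0)$, where
\begin{equation}\label{eq:G}
G(F)=\sum_{s}\big(b_s-c_s(F)P_sF\big),\qquad b_s=P_sy,\qquad c_s(F)=\frac{b_s'F}{1+F'P_sF}.
\end{equation}

\begin{lemma}\label{lem:real}
Let a reduced ensemble satisfy $\|P_s\|\le M$ for all $s$, with $M>0$ rational. Fix labels and rational $C,\lambda>0$ such that
\[
N_j\ge m+4,\qquad \lambda N_j/C\ge64S^2M^3\|y\|^2 .
\]
One can compute matrices $\bH^{(s)}\in\Q^{N\times4m}$ with $\|\bH^{(s)}\|^2<1/C$, and an injective rational matrix $E$, such that $\bF_{j,(r)}=EF_r$ for all $r$. The coefficients of the other classes are always zero. For fixed $M$, the matrix $E$ does not depend on $P_1,\dots,P_S$, and $\bH^{(s)}$ depends on them only through $P_s$.
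\end{lemma}

\begin{proof}
Choose a rational $\alpha>0$ such that $\delta=\mu\alpha^2$ lies strictly between $1/(4M)$ and $1/(2M)$. Put $\gamma=\mu^2\alpha^3/S$. Then
\[
S^2\gamma^2=\mu\delta^3,\qquad\gamma^2N_j\ge\|y\|^2 .
\]
Every nonnegative rational is a sum of four rational squares, so $y$ extends to a vector $\hat y\in\Q^{N_j}$ of squared norm $\gamma^2N_j$. A rational reflection, or the identity, maps $\hat y$ to $\gamma(1,\dots,1)'$. Take its first $m$ columns and insert zero rows for the patterns outside class $j$. The resulting $R\in\Q^{N\times m}$ satisfies $R'R=I$ and $R'\bY_j=y/\gamma$, and $R'$ annihilates the other class indicators.

The matrix $C^{-1}\delta P_s(I-\delta P_s)^{-1}$ is rational and positive semidefinite, with norm below $1/C$. By symmetric Gaussian elimination and four squares again, it equals $Z_sZ_s'$ for some $Z_s\in\Q^{m\times4m}$. Set $\bH^{(s)}=RZ_s$ and $E=\frac{\delta}{S\gamma}R$. Then $\widehat P_s=\delta RP_sR'$. At $\bF=EF$, the right side of Eq.~\eqref{eq:SM} equals
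\[
\frac\delta\gamma R\big(b_s-c_s(F)P_sF\big),
\]
and its average over $s$ is $EG(F)$. For the other classes, the right side of Eq.~\eqref{eq:beta} is zero.
\end{proof}

\subsection{Definition of the base learners}

The matrices $P_s$ will be specified by their values on a few vectors, using a standard completion formula. If $V$ and $W$ are rational matrices and $V'W$ is symmetric positive definite, then
\begin{equation}\label{eq:ext}
P=W(V'W)^{-1}W'
\end{equation}
is rational and positive semidefinite, and $PV=W$. Moreover, $P$ annihilates every vector orthogonal to the columns of $W$.

Let $\mathcal S_0$ and $\mathcal S_1$ be disjoint nonempty finite sets. For $s\in\mathcal S_0\cup\mathcal S_1$, let $w_s,a_s\in\Q^n$ and $A_s\in\Q^{n\times n}$ be arbitrary. Given $x_0\in\Q^n$, consider
\begin{equation}\label{eq:Phi}
x_{r+1}=\Phi_{r\bmod2}(x_r),\qquad
\Phi_i(x)=\frac{\sum_{s\in\mathcal S_i}(w_s'x)(a_s+A_sx)}{2+\|x\|^2}.
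\end{equation}
The following lemma is the main construction. It imposes no symmetry or sign condition on the data in Eq.~\eqref{eq:Phi}.

\begin{lemma}\label{lem:comp}
One can compute a reduced ensemble with $S=|\mathcal S_0|+|\mathcal S_1|+2$ and $m=2n+6$ such that:
\begin{enumerate}
\item[(a)] $x_r$ is a block of coordinates of $F_{r+2}$, and the block depends only on the parity of $r$;
\item[(b)] $F_r$ converges if and only if $x_r\to0$;
\item[(c)] $\|F_1-F_0\|\ge1$, $\|F_2-F_1\|\ge1$, and $\|F_{r+3}-F_{r+2}\|\ge\|x_r\|$ for $r\ge0$;
\item[(d)] $y$ and all but one of the matrices are independent of $x_0$, and the remaining matrix is a polynomial function of $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the standard basis of $\R^m$ into the columns of two $m\times n$ matrices $X_0,X_1$ and six vectors $o_0,o_1,e,v,z,k$. Put $\bar w_i=\sum_{s\in\mathcal S_i}w_s$ and
\[
\Sigma=441+\|\bar w_0\|^2+\|\bar w_1\|^2+\sum_{s\in\mathcal S_0\cup\mathcal S_1}\big(1+\|w_s\|^2\big).
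\]
With $T=\Sigma+600$ and $\theta=T-153/14$, define
\begin{gather*}
y=-X_0\bar w_0-X_1\bar w_1+o_0+o_1+k+Tv+(6-T)z,\\
f=e+2v+z,\qquad\bar f=e+v.
\end{gather*}
There is one \emph{worker} for each index $s$. Positive semidefiniteness forces a worker to return a copy of what it reads, and a \emph{projector} cancels these copies. A \emph{balancer} cancels the constant terms that would keep the workers from switching off.

\medskip\noindent\emph{Workers.}
For $s\in\mathcal S_i$, $\alpha\in\R$ and $x\in\R^n$, prescribe
\begin{align}
P_s(\alpha e+X_ix)&=\alpha e+X_ix-X_{1-i}(\alpha a_s+A_sx)+\varphi_s(\alpha,x)\,o_{1-i},\label{eq:work}\\
P_sy&=X_iw_s+\kappa_sk.\label{eq:worky}
\end{align}
Since $y'o_{1-i}=y'k=1$, the linear form $\varphi_s$ and the number $\kappa_s$ can be chosen so that
\[
y'P_s(\alpha e+X_ix)=w_s'x,\qquad y'P_sy=1+\|w_s\|^2 .
\]

One worker $*\in\mathcal S_1$ also loads the initial value. It keeps Eq.~\eqref{eq:work}, but Eq.~\eqref{eq:worky} is replaced by
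\begin{align*}
P_*z&=4z+4\theta k+X_0(a_*-x_0/7)+\varphi\,o_0,\\
P_*y&=X_1w_*+42z+\kappa_*k.
\end{align*}
The numbers $\varphi$ and $\kappa_*$ are chosen so that $y'P_*z=42$ and $y'P_*y=442+\|w_*\|^2$.

Take $V=(e,X_i,y)$ for $s\ne*$ and $V=(e,X_1,z,y)$ for $s=*$, and let $W$ list the prescribed images. Then $V'W$ is, respectively,
\[
\begin{pmatrix}1&0&0\\0&I&w_s\\0&w_s'&1+\|w_s\|^2\end{pmatrix},
\qquad
\begin{pmatrix}1&0&0&0\\0&I&0&w_*\\0&0&4&42\\0&w_*'&42&442+\|w_*\|^2\end{pmatrix}.
\]
Both are positive definite, because the Schur complement in the last entry is $1$. So Eq.~\eqref{eq:ext} defines the workers, and $P_sv=P_so_i=0$ for $s\in\mathcal S_i$. The vector $x_0$ occurs only in the matrix $W$ of worker $*$, and not in $V'W$. It does not occur in the two remaining learners, which gives (d).

\medskip\noindent\emph{Projector.}
Let $P_{\rm pr}=ee'+X_0X_0'+X_1X_1'$, so that $b_{\rm pr}=-X_0\bar w_0-X_1\bar w_1$. The vectors $b_s$ of the workers and the projector add up to $42z+\kappa k$, where $\kappa=\sum_s\kappa_s$. Their inner products with $y$ add up to $\Sigma$.

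\medskip\noindent\emph{Balancer.}
Prescribe
\begin{gather*}
P_{\rm bal}\bar f=\tfrac12(v+z),\qquad
P_{\rm bal}f=\tfrac14(7e-v+27z)+7\theta k,\\
P_{\rm bal}y=f-42z-\kappa k.
\end{gather*}
Then $y'P_{\rm bal}f=81/2-7T+7\theta=-36$ and $y'P_{\rm bal}y=T+6-\Sigma=606$. For $V=(\bar f,f,y)$,
\[
V'W=\begin{pmatrix}1/2&3/2&3\\3/2&8&-36\\3&-36&606\end{pmatrix}.
\]
The leading minors are $1/2$, $7/4$ and $33/2$. So Eq.~\eqref{eq:ext} defines $P_{\rm bal}$, and this matrix annihilates $X_0,X_1,o_0,o_1$.

\medskip\noindent\emph{The first two rounds.}
The sum of all the vectors $b_s$ is $f$, so $F_1=f$. At $f$, the only nonzero coefficients in Eq.~\eqref{eq:G} are
\[
c_*(f)=\frac{42}{1+5}=7,\qquad c_{\rm bal}(f)=\frac{-36}{1+8}=-4.
\]
Up to a multiple of $o_0$, the vector $P_*f$ equals $e+4z+4\theta k-X_0x_0/7$. Hence
\[
F_2=f+4P_{\rm bal}f-7P_*f=\bar f+X_0x_0+\tau_0o_0
\]
for some number $\tau_0$.

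\medskip\noindent\emph{The later rounds.}
Let $F=\bar f+X_ix+\tau o_i$. The balancer has $c_{\rm bal}(F)=3/(1+\frac12)=2$, and $f-2P_{\rm bal}F=\bar f$. The workers in $\mathcal S_{1-i}$ are switched off, because $b_s'F=0$. For $s\in\mathcal S_i$ and for the projector, $P_sF=P_s(e+X_ix)$ and $F'P_sF=1+\|x\|^2$. Therefore
\[
c_s(F)=\frac{w_s'x}{2+\|x\|^2}\quad(s\in\mathcal S_i),\qquad
c_{\rm pr}(F)=-\sum_{s\in\mathcal S_i}c_s(F).
\]
The terms $e+X_ix$ cancel, and
\[
G(F)=\bar f+X_{1-i}\Phi_i(x)-\sum_{s\in\mathcal S_i}c_s(F)\,\varphi_s(1,x)\,o_{1-i}.
\]
By induction, $F_{r+2}=\bar f+X_ix_r+\tau_ro_i$ with $i=r\bmod2$. This gives (a) and (c), and (c) shows that convergence forces $x_r\to0$. Conversely, if $x_r\to0$, the last display gives $\tau_r\to0$, so $F_r\to\bar f$.
\end{proof}

\subsection{Proof that five learners run every polynomial map}\label{sub:five}

Computing the monomials of $g$ one product at a time gives a factorization
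\begin{equation}\label{eq:slp}
g=g_L\circ\dots\circ g_1 .
\end{equation}
For $l<L$, the map $g_l:\R^{d+l-1}\to\R^{d+l}$ appends a product of two coordinates, $g_l(u)=(u,u[i_l]\,u[j_l])$. The last map $g_L:\R^{d+L-1}\to\R^d$ is affine, and it is linear if $g(0)=0$.

Let $\R^n=\bigoplus_{l=1}^L\R^{d+l}$, with block indices taken cyclically. Write $[\rho,u]_l$ for the vector with $(\rho,\rho u)$ in block $l$ and zeros elsewhere. Fix a rational $K>0$ and a rational affine function $\chi$ of the first $d$ coordinates of $u$.

Take $\mathcal S_0=\{1,2\}$, $\mathcal S_1=\{3\}$ and $a_s=0$. At $x=[\rho,u]_l$ with $l<L$, let
\begin{align*}
w_1'x&=\rho,&A_1x&=K[\rho,(u,0)]_{l+1},\\
w_2'x&=\rho\,u[i_l],&A_2x&=K\rho\,u[j_l]\cdot(\text{last basis vector of block }l+1),\\
w_3'x&=\rho\,\chi(u),&A_3x&=Kx.
\end{align*}
On block $L$ use the same formulas, except that $A_1x=K[\rho,g_L(u)]_1$, $w_2'x=0$ and $A_2x=0$. Every expression is linear in $(\rho,\rho u)$, so these rules define rational vectors and matrices. Eq.~\eqref{eq:Phi} becomes
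\begin{equation}\label{eq:proj}
\begin{gathered}
\Phi_0([\rho,u]_l)=[\tilde\rho,g_l(u)]_{l+1},\qquad
\Phi_1([\rho,u]_l)=[\chi(u)\tilde\rho,u]_l,\\
\tilde\rho=\frac{K\rho^2}{2+\rho^2(1+\|u\|^2)}.
\end{gathered}
\end{equation}
The denominator affects only the amplitude $\rho$ and leaves $u$ exact.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Take $\chi=1$ and $x_0=[1,u_0]_1$. By Eq.~\eqref{eq:proj}, $x_{2Li}=[\rho,g^i(u_0)]_1$ for some $\rho>0$. Lemma~\ref{lem:comp} gives a reduced ensemble with $2+1+2=5$ learners. Apply Lemma~\ref{lem:real} with $N_1$ large enough. Since $E$ is rational and injective, the coordinates of $x_{2Li}$ are fixed rational linear forms in $\bF_{1,(2Li+2)}$.
\end{proof}

\subsection{Reformulation of a counter machine as a bounded polynomial iteration}

For Theorem~\ref{thm:pi}, a computation must be able to go on forever inside a convergent orbit. The next lemma provides this. It adapts three known ideas: Branicky's two registers driven by a clock \cite{Branicky,GCB}, slowing a computation so that it fits in a compact set \cite{CMP}, and tracking on separate time scales \cite{Borkar}.

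\begin{lemma}\label{lem:mach}
For every counter machine there are a polynomial map $g:\R^d\to\R^d$ with rational coefficients and $g(0)=0$, a computable sequence $u^\nu\in\Q^d$, and a coordinate $\omega$ of $\R^d$ such that:
\begin{enumerate}
\item[(a)] the orbits of all the points $u^\nu$ lie in one bounded set;
\item[(b)] $g^r(u^\nu)\to0$ as $r\to\infty$ if and only if $\out_i(\nu)\to\infty$ as $i\to\infty$;
\item[(c)] if $\out_i(\nu)=0$ for all $i$, then $\omega\ge1/2$ along the orbit of $u^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the states $0,\dots,Q$, with $Q\ge1$. Write a configuration as a vector of natural numbers, with the output counter first and the state last. Let $\gamma_0,\gamma_1,\dots$ be the run on input $\nu$. The bounded function
\[
\rd(x)=\frac Q2+\sum_{l=0}^{Q-1}\Big(\big|x-l-\tfrac14\big|-\big|x-l-\tfrac34\big|\Big)
\]
equals $\min(a,Q)$ when $a\in\mathbb N$ and $|x-a|\le1/4$. Apply it to vectors coordinatewise.

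The increment $\gamma_{i+1}-\gamma_i$ depends only on $\rd(\gamma_i)$, which takes finitely many values. Interpolation gives a rational polynomial map $\Delta$, depending only on the machine, such that $\Gamma(x)=x+\Delta(\rd(x))$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(x)-\gamma_{i+1}=x-\gamma_i\qquad\text{whenever }\|x-\gamma_i\|_\infty\le1/4 .
\end{equation}
Let $B=\sup_x\|\Gamma(x)-x\|_\infty$, which is finite.

\medskip\noindent\emph{Step 1: the recursion.}
Use a clock $\zeta\in\mathbb C=\R^2$ and two vector registers $p,q$. With $x_\pm=(|x|\pm x)/2$, put
\[
V_p=(\operatorname{Im}\zeta)_+\,(\Gamma(q)-p),\qquad V_q=(\operatorname{Im}\zeta)_-\,(\Gamma(p)-q).
\]
These are polynomials in $\operatorname{Im}\zeta,p,q$ and in the absolute values of finitely many affine functions $\ell$ of those variables. Replace each $|\ell|$ by a new variable $\psi_\ell$, obtaining polynomials $\widetilde V_p,\widetilde V_q$. Let $d_0\ge2$ bound their degrees.

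With two more variables $t$ and $\omega$, set $\eta=t^{3d_0+1}$ and $h=\eta t^7$. A superscript $+$ denotes the next value. The recursion is
\begin{align*}
t^+&=t(1+h^2t^2)(1-ht^2),&\zeta^+&=\zeta\,\frac{(1+\mathrm iht)^2}{1+h^2t^2},\\
p^+&=p+h\widetilde V_p,&q^+&=q+h\widetilde V_q,\\
\psi_\ell^+&=\psi_\ell+\eta(\ell^2-\psi_\ell^2),&\omega^+&=\omega+\eta\big(1-(1+p[1]^2)\,\omega\big).
\end{align*}
Start from $\zeta=1$, $p=q=\gamma_0$, $\psi_\ell=|\ell|$, $\omega=1$ and $t=t_0=\bar t/(1+\|\gamma_0\|_\infty)$. Here $\bar t>0$ is a sufficiently small rational. It depends only on the machine, as do all constants in $O(\cdot)$ below. Those constants do not depend on $\bar t$.

\medskip\noindent\emph{Step 2: the time scales.}
We have $t-t^+=ht^3(1-h+h^2t^2)$. Also $\zeta=\exp(\mathrm i\sigma)$, where $\sigma$ starts at $0$ and $\sigma^+-\sigma=2\arctan(ht)$. Hence
\[
\frac{ht^3}2\le t-t^+\le ht^3,\qquad
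\frac{ht}2\le\frac1{t^+}-\frac1t\le2ht,\qquad
ht\le\sigma^+-\sigma\le2ht .
\]
It follows that $t$ decreases to $0$, that $\sigma\to\infty$, and that
\begin{equation}\label{eq:scales}
\sum_{\text{all steps}}ht^3\le2t_0,\qquad
h\le(t^+)^{-2}-t^{-2},\qquad
\frac1t\ge\frac1{t_0}+\frac\sigma4 .
\end{equation}

\medskip\noindent\emph{Step 3: tracking.}
The claim is that, at every step, $\psi_\ell\ge0$ and
\begin{equation}\label{eq:inv}
\|p-q\|_\infty\le B+1,\qquad
\big|\psi_\ell-|\ell|\big|\le t^3,\qquad
\Big|\omega-\frac1{1+p[1]^2}\Big|\le t^3 .
\end{equation}
It holds initially. Suppose that it holds up to the current step. Then, up to that step,
\begin{equation}\label{eq:err}
p^+=p+hV_p+O(ht^3),\qquad q^+=q+hV_q+O(ht^3).
\end{equation}
At most one of $(\sin\sigma)_\pm$ is nonzero. So, up to $O(ht^3)$, the vector $p^+-q^+$ is a convex combination of $p-q$ and a vector of sup norm at most $B$. By \eqref{eq:scales}, $\|p^+-q^+\|_\infty\le B+O(t_0)\le B+1$. Moreover $p$, $q$ and each $\ell$ change by $O(h)$ per step. By \eqref{eq:scales} and the choice of $t_0$, they are all $O(t^{-2})$.

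Each of the variables $\psi_\ell$ and $\omega$ has a target, namely $|\ell|$ and $1/(1+p[1]^2)$. Its update multiplies the difference from the current target by $1-\eta\varrho$, where $\varrho=\psi_\ell+|\ell|$ and $\varrho=1+p[1]^2$ respectively. Let $\epsilon\le t^3$ be the absolute value of that difference. In both cases $\epsilon\le\varrho$, and $\varrho\le1/\eta$ because $\varrho=O(t^{-4})$.

So the new value lies between the old value and the target, which keeps $\psi_\ell\ge0$. Its distance from the current target is at most
\[
\epsilon-\eta\epsilon^2\le t^3-\eta t^6=t^3-h/t .
\]
The target moves by $O(h)$, and $t^3-(t^+)^3=O(h)$. For small $\bar t$, the new distance is therefore at most $(t^+)^3$. This proves \eqref{eq:inv}.

\medskip\noindent\emph{Step 4: simulation.}
Call the steps with $i\pi\le\sigma<(i+1)\pi$ \emph{phase $i$}. In an even phase $V_q=0$, so $q$ rests and $p$ moves. In an odd phase the roles are exchanged. Let $\mathcal E_i$ be the sum of the sup norms of the errors in Eq.~\eqref{eq:err} during phase $i$. Then $\sum_i\mathcal E_i=O(t_0)$.

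The steps of phase $i$ with $|\sin\sigma|\ge1/2$ advance $\sigma$ by at least $2$ in total. Since $h\ge(\sigma^+-\sigma)/(2t)$, the last inequality in \eqref{eq:scales} gives
\[
\Pi_i:=\prod_{\text{phase }i}\big(1-h|\sin\sigma|\big)\le\exp\Big(-\frac1{2t_0}-\frac{i\pi}8\Big).
\]
Thus $\sum_i\Pi_i=O(t_0)$ as well.

Let $\epsilon_i$ be the sup distance from the resting register to $\gamma_i$ at the start of phase $i$, so that $\epsilon_0=0$. Suppose that $\epsilon_i+\mathcal E_i\le1/4$. Throughout the phase, the resting register stays within $\epsilon_i+\mathcal E_i$ of $\gamma_i$. By Eq.~\eqref{eq:Gamma}, its image under $\Gamma$ stays within the same distance of $\gamma_{i+1}$.

Up to an error $\mathcal E_i$, the moving register is a convex combination of these images and of its own starting value. At the end of the phase, that starting value has weight $\Pi_i$. It is within $O(1)$ of $\gamma_{i+1}$, by \eqref{eq:inv}. Hence
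\[
\epsilon_{i+1}\le\epsilon_i+2\mathcal E_i+O(\Pi_i).
\]
By induction, $\epsilon_i+\mathcal E_i=O(t_0)\le1/4$ for all $i$. The register that moves in phase $i\ge1$ rested in phase $i-1$. So, during phase $i$, both registers are within $O(t_0)$ of the convex hull of $\gamma_{i-1},\gamma_i,\gamma_{i+1}$, where $\gamma_{-1}=\gamma_0$.

The output counter changes by at most one per machine step. Therefore $|p[1]|\to\infty$ if and only if $\out_i(\nu)\to\infty$. By \eqref{eq:inv}, this is equivalent to $\omega\to0$. If the output is always zero, then $p[1]=O(t_0)$ and $\omega\ge1/2$ at all times.

\medskip\noindent\emph{Step 5: polynomial coordinates.}
Take
\[
u=\big(\omega,\ t,\ t^3\zeta,\ t^3p,\ t^3q,\ (t^3\psi_\ell)_\ell\big).
\]
Substituting these coordinates in $\widetilde V_p$, $\widetilde V_q$, $\ell^2-\psi_\ell^2$ and $p[1]^2$ produces denominators dividing $t^{3d_0}$. The factors $\eta$ and $h$ cancel them and leave a factor $t$. The ratio $(t^+/t)^3$ is a polynomial in $t$ divisible by $1+h^2t^2$, so it cancels the denominator of $\zeta^+$. Thus $u^+=g(u)$ for a rational polynomial map $g$ with $g(0)=0$.

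The initial point $u^\nu$ is rational and computable from $\nu$. Along its orbit $\omega\in[0,1]$, and all other coordinates are $O(t)$. Together with Step 4, this proves (a), (b) and (c).
\end{proof}

\subsection{Proof that convergence is undecidable with five learners}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Take a machine that simulates the $\nu$-th program with its output at zero and, if the program halts, increases the output forever. Apply Lemma~\ref{lem:mach}, and then the construction of Section~\ref{sub:five} with $\chi=\omega$ and $x_0=[1,u^\nu]_1$. By Lemma~\ref{lem:mach}(a), some integer $U$ bounds $1+\|u\|^2$ for all $\nu$ and all vectors $u$ met in Eq.~\eqref{eq:proj}. These vectors do not depend on $K$, so we may take $K=2(2+U)$.

Suppose that the program does not halt. Then $\chi\ge1/2$ throughout, and $\rho\ge1$ implies $\tilde\rho\ge K/(2+U)=2$. So the amplitude never falls below $1$, and $\|x_r\|\ge1$ for all $r$.

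Suppose that it halts. Then $\chi\to0$. Since $\tilde\rho\le K$, the amplitudes produced by $\Phi_1$ tend to zero. Since $\tilde\rho\le K\rho^2/2$, so do those produced by $\Phi_0$. Hence $x_r\to0$.

Lemma~\ref{lem:comp} gives five learners whose orbit converges in the second case and has $\|F_{r+1}-F_r\|\ge1$ for all $r$ in the first. The vectors $x_0$ are bounded, so by Lemma~\ref{lem:comp}(d) the same $m$, $y$ and $M$ serve for all $\nu$. Lemma~\ref{lem:real} therefore applies under \eqref{eq:cond}, with absolute constants, and only one hidden-layer matrix depends on $\nu$. Finally,
\[
\|E(F_{r+1}-F_r)\|\le C^{-1/2}\|\bB_{(r+1)}-\bB_{(r)}\|
\]
by Eq.~\eqref{eq:F}. As $E$ is fixed and injective, this gives $\varepsilon$.
\end{proof}

\subsection{Proof that convergence is $\Pi^0_3$-complete}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
The vectors $\bB_{(r)}$ are rational and computable from the instance. Convergence is the Cauchy condition
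\[
\forall a\ \exists b\ \forall c:\quad\|\bB_{(b+c)}-\bB_{(b)}\|\le2^{-a},
\]
so both sets in the theorem are $\Pi^0_3$. For hardness, fix a complete set $\mathcal A=\{\nu:\forall a\,\exists b\,\forall c\ \mathcal R(\nu,a,b,c)\}$.

\medskip\noindent\emph{The machine.}
The following search for witnesses is standard. Keep a candidate $b(a)$ for each $a$, initially zero. At stage $l$, look for the least $a\le l$ such that $\mathcal R(\nu,a,b(a),c)$ fails for some $c\le l$. If there is one, increase $b(a)$ by one and announce $a$. Otherwise announce $l$.

If $\nu\in\mathcal A$, each candidate is increased finitely often, so the announced numbers tend to infinity. If some $a$ has no witness, each of its candidates is eventually refuted, so numbers at most $a$ are announced infinitely often. Let a counter machine carry out these stages on auxiliary counters, and move its output monotonically from each announced number to the next. Then $\out_i(\nu)\to\infty$ if and only if $\nu\in\mathcal A$. Let $g$ and $u^\nu$ be given by Lemma~\ref{lem:mach}.

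\medskip\noindent\emph{Reduction to degree two.}
Factor $g$ as in Eq.~\eqref{eq:slp}. On $\bigoplus_{l=1}^L\R^{d+l-1}$, let $\hat g$ apply $g_l$ to each block $l$ and write the result in block $l+1$, cyclically. This map has degree at most two and fixes zero. The orbits of the points $(u^\nu,0,\dots,0)$ are uniformly bounded, and they tend to zero exactly for $\nu\in\mathcal A$. After conjugation by a fixed rational dilation, each of these orbits $u_0,u_1,\dots$ satisfies $\|u_i\|\le1/10$.

\medskip\noindent\emph{The ensemble.}
Write $x=(\xi,\rho u)$ with $\rho=1+\xi$, and let $n$ be the dimension of $x$. Define
\[
\Phi_0(x)=\frac{2\rho^2\,(1,\hat g(u))}{2+\|x\|^2}-(1,0),\qquad
\Phi_1(x)=\frac{2\rho(2-\rho)\,(1,u)}{2+\|x\|^2}-(1,0).
\]
Each $(2+\|x\|^2)\Phi_i(x)$ is a polynomial in $x$ of degree at most two that vanishes at zero. It is therefore a sum of $n$ terms, each a coordinate of $x$ times an affine map. So both maps have the form \eqref{eq:Phi}, with $|\mathcal S_0|=|\mathcal S_1|=n$.

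The map $\Phi_0$ replaces $u$ by $\hat g(u)$, and $\Phi_1$ preserves $u$. They replace $\xi$ by
\[
\frac{4\xi+\xi^2-\rho^2\|u\|^2}{2+\|x\|^2}
\qquad\text{and}\qquad
-\frac{3\xi^2+\rho^2\|u\|^2}{2+\|x\|^2},
\]
respectively. For $|\xi|\le1/10$, the absolute values are at most $3|\xi|+\|u\|^2$ and $|\xi|/6+\|u\|^2$. Start from $x_0=(0,u_0)$. Induction gives $|\xi_{2i}|\le1/40$, $|\xi_{2i+1}|\le1/10$ and
\[
|\xi_{2i+2}|\le\tfrac12|\xi_{2i}|+\tfrac16\|u_i\|^2+\|u_{i+1}\|^2 .
\]
Hence $u_i\to0$ implies $x_r\to0$. The converse holds because $\rho\ge9/10$. So $x_r\to0$ if and only if $\nu\in\mathcal A$.

Apply Lemmas~\ref{lem:comp} and \ref{lem:real} as before, with $S_0=2n+2$. This is a many-one reduction from $\mathcal A$ in which only one hidden-layer matrix varies. To use the same constants in Theorems~\ref{thm:five} and \ref{thm:pi}, take the larger values of $N_0$, $\Lambda$ and $D$, and pad the matrices with zero columns.
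\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Conditions on $\lambda$}

A lower bound on $\lambda N_j/C$ cannot be dropped from \eqref{eq:cond}. The right side of Eq.~\eqref{eq:SM} equals $\widehat P_s^{1/2}(I+uu')^{-1}\widehat P_s^{1/2}\bY_j$, where $u=\sqrt\mu\,\widehat P_s^{1/2}\bF$. The derivative of $u\mapsto(I+uu')^{-1}$ has norm at most $2\|u\|/(1+\|u\|^2)\le1$, and $\|\widehat P_s\|\le1$. So the update of $\bF_j$ is $\sqrt{\lambda N_j/C}$-Lipschitz. If $\lambda N_j<C$ for every class, Banach's theorem gives convergence, in the spirit of \cite{PG}. Up to an absolute factor, the same quantity $\max_j\lambda N_j/C$ thus separates guaranteed convergence from undecidability, provided the largest class has at least $N_0$ patterns. Neither constant has been optimized.

The restriction on $\lambda$ does not disappear by itself during training. The relaxation argument in \cite[Section 4.1]{PG} assumes that successive outputs already approach each other. In the non-halting instances of Theorem~\ref{thm:five} they never do.

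Theorem~\ref{thm:pi} also limits any sharper analysis. No effective list of checkable sufficient conditions covers all convergent instances, and none covers all divergent ones. Theorem~\ref{thm:five} applies as well to the stopping rule $\|\bB_{(r+1)}-\bB_{(r)}\|<\varepsilon$. Whether the rule is ever met is undecidable. Among the instances where it is met, the number of rounds needed has no computable bound.

\subsection{Hidden layers and an example}

The decision problem is posed for the matrices $\bH^{(s)}$, since training sees the inputs only through them. For $C\ge1$, the constructed entries lie in $(-1,1)$, so they are outputs of $\tanh$ nodes. If the training inputs are linearly independent, suitable real hidden weights are found by solving a linear system. Alternatively, let there be at least $SD$ input features, and draw the hidden weights from any density. The joint weight matrix almost surely has rank $SD$, and then one can solve for the training inputs. Random hidden weights therefore do not exclude these instances.

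As an example of Theorem~\ref{thm:sim}, take the chaotic logistic map $g(u)=4u(1-u)$. Here $L=2$, $g_1(u)=(u,u^2)$ and $g_2(a,b)=4a-4b$, so $n=5$ and $m=16$. For large enough $\lambda/C$, five learners with $64$ hidden nodes and a class of $20$ patterns reproduce any given rational orbit of this map. They advance it by one step every four rounds.

The constructions use exact arithmetic and exact cancellations, and no claim is made about rounding errors or typical data. They also use matrices with entries of both signs, so positive activations such as the logistic sigmoid are not covered.

\section{Conclusions}\label{sec:concl}

The diversity penalty of NCELM lets base learners switch each other on and off, and five learners are enough to run any polynomial iteration exactly. Convergence of the training stage is therefore undecidable with five learners, and it is $\Pi^0_3$-complete for a fixed larger ensemble. A criterion for convergence can be sound and effective, but it cannot also be complete.

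It remains open whether fewer than five learners suffice, whether the results extend to positive hidden-layer matrices, and how hard it is to decide convergence from every initial point.

\end{document}
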